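# On the asymptotic behaviour of the Frieze–Jerrum rounding scheme: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Frieze–Jerrum rounding scheme for MAX-$k$-CUT assigns one of $k$ colours to each of a set of unit vectors. Its performance depends on the probability $I(\rho)$ that two vectors with inner product $\rho$ both receive a prescribed colour. De Klerk, Pasechnik and Warners determined the asymptotic behaviour of $I(\rho)$ as $k\to\infty$, including the leading constant, for fixed $\rho\in(-1,0)$.

We give a short, self-contained proof of their theorem. After an exponential change of variables, the relevant densities are exactly power functions times a factor that is at most one and tends to one. No asymptotic formula for normal tails is then needed, in either one or two dimensions, and a single majorant justifies the passage to the limit. The proof applies to every $\rho\in(-1,1)$, uniformly on compact subsets of this interval.

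**Keywords:** MAX-$k$-CUT, graph colouring, randomized rounding, semidefinite programming, normal extremes

## 1 Introduction

Semidefinite programming relaxations related to the Lovász $\vartheta$-function represent the vertices of a graph by unit vectors, with adjacent vertices placed far apart. Frieze and Jerrum [2] turned such vectors into a $k$-cut by drawing one Gaussian vector per colour and giving each vertex the colour with the largest inner product. Karger *et al.* [8] used a closely related relaxation to colour $\kappa$-colourable graphs of maximum degree $\Delta$ with $\tilde O(\Delta^{1-2/\kappa})$ colours. In both settings one has to estimate the probability that an edge is *defect*, meaning that its endpoints receive the same colour.

De Klerk, Pasechnik and Warners [1] based a common treatment of the two problems on one theorem, their Theorem 9.1. It gives the exact asymptotics of this probability for large $k$ and a fixed negative inner product. Their proof is modelled on work of Rinott and Rotar [11] and takes five lemmas. These cover a bivariate version of Mills' ratio, an expansion of the bivariate normal distribution function, the choice of a centre, a dominated convergence argument by cases, and an estimate for the remaining region.

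Recently, Lu [10, Section 2] obtained the same asymptotics for positive correlations, locally uniformly and with additional tail information, by an argument based on Mills' bounds. García-Soriano and Miyauchi [3] studied the rounding scheme for fixed $k$ through its Hermite expansion, and settled the conjecture from [1] on the worst case of the Frieze–Jerrum ratio. The same probability also occurs in statistics, as the chance that one observation of a sample is largest in every coordinate; see Gnedin [4], Ledford and Tawn [9], and Hashorva and Hüsler [6].

In this paper we prove Theorem 9.1 of [1] directly from two exact density formulas. The other results of [1] are neither used nor reproved. We share with [1] the plan of rescaling near the typical maximum and applying dominated convergence. Our centre is the norming constant of Hall [5], and the univariate density identity it leads to is familiar in extreme value theory (see *e.g.* Hüsler and Reiss [7]). Our contribution is to show that this identity and its bivariate companion supply every estimate that is needed, so that the auxiliary asymptotic lemmas can be dropped.

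### Outline of this paper

We describe the rounding scheme and state the theorem in Section 2. The change of variables is given in Section 3, and the proof is completed in Section 4. In Section 5 we compare the argument with those in [1] and [10]. Section 6 briefly recalls how the theorem applies to MAX-$k$-CUT and to approximate colouring.

## 2 The rounding scheme and its defect probability

Let $G=(V,E)$ be a graph with a unit vector $v_i$ attached to each vertex $i$, and let $k\ge2$.

> **Frieze–Jerrum rounding scheme**
>
> 1. Draw independent standard Gaussian vectors $r^{(1)},\dots,r^{(k)}$.
> 2. Give vertex $i$ the colour $p$ for which $v_i^Tr^{(p)}$ is largest.

Consider an edge $(i,j)$ with $\rho=v_i^Tv_j\in(-1,1)$. The $k$ pairs $(v_i^Tr^{(p)},v_j^Tr^{(p)})$ are independent copies of a normal pair $(X,Y)$ with density

$$f(x,y)=\frac{e^{-Q(x,y)}}{2\pi\sqrt{1-\rho^2}},\qquad Q(x,y)=\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\ \ge 0 .$$

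Let $F$ be the distribution function of $(X,Y)$. Conditioning on the first pair shows that both endpoints receive colour 1 with probability

$$I(\rho)=\int_{-\infty}^{\infty}\int_{-\infty}^{\infty}f(x,y)F(x,y)^{k-1}\,dx\,dy=\mathbb E\,F(X,Y)^{k-1}. \tag{1}$$

The edge is therefore defect with probability $kI(\rho)$. The following is Theorem 9.1 of [1], where it is stated for $\rho\in(-1,0)$.

**Theorem 2.1** *Let $\rho\in(-1,1)$ be fixed. As $k\to\infty$,*

$$I(\rho)\sim\frac{\Gamma\!\left(\frac1{1+\rho}\right)^2\,\bigl(4\pi\ln(k-1)\bigr)^{\frac{-\rho}{1+\rho}}}{\sqrt{1-\rho^2}\;(k-1)^{\frac2{1+\rho}}}. \tag{2}$$

## 3 An exponential change of variables

Write $\lambda=k-1$ and $\beta=1/(1+\rho)$, so that $\beta>\frac12$. Let $\phi$ be the standard normal density. The function $\phi(t)/t$ decreases from $\infty$ to $0$ on $(0,\infty)$, so there is a unique $t>0$ with

$$\lambda\phi(t)=t,\qquad\text{that is,}\qquad e^{-t^2}=\frac{2\pi t^2}{\lambda^2}. \tag{3}$$

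As $\lambda\to\infty$ we have $t\to\infty$, and taking logarithms gives $t^2\sim2\ln\lambda$. Since $Q(t,t)=\beta t^2$, it follows from (3) that

$$C:=\frac{f(t,t)}{t^2}=\frac{(2\pi t^2)^{\beta-1}}{\sqrt{1-\rho^2}\,\lambda^{2\beta}}\sim\frac{(4\pi\ln\lambda)^{\beta-1}}{\sqrt{1-\rho^2}\,\lambda^{2\beta}}. \tag{4}$$

Thus (2) states that $I(\rho)/C\to\Gamma(\beta)^2$. Note also that $\lambda C\to0$, because $2\beta>1$, and that $2^{-\lambda}/C\to0$.

We now replace $X$ and $Y$ by

$$A=e^{t(t-X)},\qquad B=e^{t(t-Y)}.$$

**Lemma 3.1** *Each of $A$ and $B$ has density*

$$\frac1\lambda\,e^{-(\ln a)^2/(2t^2)},\qquad a>0, \tag{5}$$

*and the pair $(A,B)$ has density*

$$C\,(ab)^{\beta-1}\,e^{-Q(\ln a,\ln b)/t^2},\qquad a,b>0. \tag{6}$$

**Proof:** Put $x=t-(\ln a)/t$ and $y=t-(\ln b)/t$, so that $|dx|=da/(ta)$ and $|dy|=db/(tb)$. Expanding the quadratic exponents gives

$$\phi(x)=\phi(t)\,a\,e^{-(\ln a)^2/(2t^2)},\qquad f(x,y)=f(t,t)\,(ab)^{\beta}\,e^{-Q(\ln a,\ln b)/t^2},$$

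where we used that both partial derivatives of $Q$ at $(t,t)$ equal $\beta t$. Divide these expressions by $ta$ and $t^2ab$ respectively, and apply (3) and (4). $\square$

## 4 Asymptotic analysis

**Proof of Theorem 2.1:** Let $S(a,b)=\mathbb P(A>a,\,B>b)$. Then $F(X,Y)=S(A,B)$, so $I(\rho)=\mathbb E\,S(A,B)^\lambda$ by (1).

Outside the square $D=(0,e^{t^2})^2$ one has $S\le\mathbb P(A>e^{t^2})=\mathbb P(X<0)=\frac12$. This region contributes at most $2^{-\lambda}=o(C)$ to the expectation. Hence, by (6),

$$\frac{I(\rho)}{C}=\iint_D(ab)^{\beta-1}\,e^{-Q(\ln a,\ln b)/t^2}\,S(a,b)^\lambda\,da\,db+o(1). \tag{7}$$

*The pointwise limit.* Fix $a,b>0$. The exponential factors in (5) and (6) are at most one and tend to one. Therefore

$$\lambda\,\mathbb P(A\le a)\to a,\qquad\lambda\,\mathbb P(B\le b)\to b,\qquad\lambda\,\mathbb P(A\le a,\,B\le b)\le\lambda C\,\frac{(ab)^\beta}{\beta^2}\to0 .$$

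Inclusion–exclusion gives $\lambda(1-S(a,b))\to a+b$, and so $S(a,b)^\lambda\to e^{-a-b}$.

*The majorant.* If $1\le w\le e^{t^2}$, then $(\ln w)^2/(2t^2)\le\frac12\ln w$. So for $1\le a\le e^{t^2}$, formula (5) gives

$$\lambda\,\mathbb P(A\le a)\ge\int_1^a w^{-1/2}\,dw=2(\sqrt a-1).$$

For $a<1$ the bound $\lambda\,\mathbb P(A\le a)\ge2(\sqrt a-1)$ is trivial, and the same bounds hold for $B$. Now $1-S(a,b)$ is at least each of $\mathbb P(A\le a)$ and $\mathbb P(B\le b)$, and hence at least their average. Thus

$$S(a,b)^\lambda\le e^{-\lambda(1-S(a,b))}\le e^{2-\sqrt a-\sqrt b}\qquad\text{on }D. \tag{8}$$

The integrand in (7) is therefore at most $(ab)^{\beta-1}e^{2-\sqrt a-\sqrt b}$, which is integrable on $(0,\infty)^2$ and independent of $\lambda$. Since $D$ increases to $(0,\infty)^2$, dominated convergence yields

$$\frac{I(\rho)}{C}\to\int_0^\infty\!\!\int_0^\infty(ab)^{\beta-1}e^{-a-b}\,da\,db=\Gamma(\beta)^2 .$$

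By (4), this is (2). $\square$

The same argument allows $\rho$ to vary with $k$.

**Corollary 4.1** *The ratio of the two sides of (2) tends to one uniformly for $\rho$ in any compact subset of $(-1,1)$.*

**Proof:** By compactness it suffices to consider $\rho=\rho_k\to\rho_*\in(-1,1)$. Then $\beta$ stays in an interval $[\beta_0,\beta_1]$ with $\beta_0>\frac12$, and the coefficients of $Q$ stay bounded. So (4), the limits $\lambda C\to0$ and $2^{-\lambda}/C\to0$, and the pointwise limits above remain valid. The bound (8) does not involve $\rho$. In the majorant we replace $a^{\beta-1}$ by $a^{\beta_0-1}+a^{\beta_1-1}$, and likewise for $b$. It follows that $I(\rho_k)/C\to\Gamma(1/(1+\rho_*))^2$, which is also the limit of $\Gamma(1/(1+\rho_k))^2$. $\square$

## 5 Relation with earlier proofs

The expansion of $f$ about a point of the diagonal already appears in [1, equation (43)]. There, however, the centre is specified only asymptotically, and $F$ is handled through separate tail expansions. With the choice (3), the estimates for $F$ follow by integrating (5) and (6). Table 1 shows what replaces each part of the original proof.

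| Ingredient in Appendix 2 of [1] | Replacement |
|---|---|
| Mills' ratio and an approximate centre (equation (39), Lemma 11.3) | The exact density (5) |
| Bivariate Mills' ratio and the expansion of $\ln F$ (Lemmas 11.1 and 11.2) | The exponential factor in (6) is at most one |
| Separate majorants on four quadrants, and a tail estimate (Lemma 11.4) | The single bound (8) |
| An asymptotic estimate for the remaining region (Lemma 11.5) | $S\le\frac12$ outside $D$ |

Table 1: The steps of the original proof and their counterparts

**Remark 5.1** The last two simplifications have a common cause. In [1] the integral is cut one unit below the centre, where $F^\lambda$ is close to neither of its trivial bounds in any evident way and has to be estimated asymptotically. Inequality (8) holds on the entire quadrant $x,y>0$. We can therefore cut at $x=0$ and $y=0$, beyond which $F\le\frac12$ by symmetry.

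**Remark 5.2** The argument in [10], which concerns $\rho>0$, measures scores by their tail probabilities and uses Mills' bounds on a window of side $4\ln k$. Our coordinates are explicit exponentials, so the normal tail never has to be approximated or inverted, and the sign of $\rho$ plays no role. We do not recover the finer tail estimates of [10], and we claim no novelty for formula (2) or its local uniformity when $\rho>0$.

**Remark 5.3** The limit $S^\lambda\to e^{-a-b}$ is the classical asymptotic independence of bivariate normal maxima, due to Sibuya [12]. Its proof is included in Section 4.

## 6 Consequences for MAX-$k$-CUT and approximate colouring

For $k\ge3$ the Frieze–Jerrum approximation ratio for MAX-$k$-CUT equals $\alpha_k=1-kI(-1/(k-1))$, by [3, Theorem 4.8]. Here the correlation depends on $k$, so we need Corollary 4.1 rather than the statement for fixed $\rho$. With $\rho=-1/\lambda$ we have $\beta=1+1/(\lambda-1)$, and the right-hand side of (2) is asymptotic to $k^{-2}$. Hence $1-\alpha_k\sim1/k$. The finer term $2\ln k/k^2$ found in [2] requires more precision than an asymptotic equivalence for $I$ provides, and we do not derive it.

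For colouring, we follow the application given in [1], keeping track of the logarithmic factor.

**Corollary 6.1** *For each integer $\kappa\ge3$ there is a constant $c$ with the following property. Let $G=(V,E)$ have maximum degree $\Delta\ge2$, and let unit vectors be given with $v_i^Tv_j=-1/(\kappa-1)$ for all $(i,j)\in E$. Then rounding with*

$$k=\left\lceil c\,\Delta^{1-2/\kappa}(\ln\Delta)^{1/\kappa}\right\rceil$$

*colours leaves at most $|V|/4$ defect edges in expectation.*

**Proof:** For $\rho=-1/(\kappa-1)$, Theorem 2.1 gives a constant $M=M(\kappa)$ such that

$$kI(\rho)\le M\left(\frac{\ln k}{k^\kappa}\right)^{1/(\kappa-2)}\qquad\text{for all }k\ge2.$$

Take an integer $c\ge2M$. Then $2\le k\le c\Delta\le\Delta^c$ and $k^\kappa\ge c^\kappa\Delta^{\kappa-2}\ln\Delta$. It follows that $\ln k/k^\kappa\le(c\Delta)^{2-\kappa}$, and so $kI(\rho)\le1/(2\Delta)$. There are at most $|V|\Delta/2$ edges. $\square$

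Such vectors exist for every $\kappa$-colourable graph: map the colour classes to the vertices of a regular simplex centred at the origin. By Markov's inequality, with probability at least $\frac12$ there are at most $|V|/2$ defect edges. Removing one endpoint of each leaves at least half of the vertices legally coloured. This is the semi-colouring step which Karger *et al.* [8] iterate to obtain their $\tilde O(\Delta^{1-2/\kappa})$ bound.

## 7 Conclusions

The asymptotic theorem of De Klerk, Pasechnik and Warners follows from one change of variables and one application of dominated convergence. In the new variables the joint density is approximately $C(ab)^{\beta-1}$, which accounts for the power of $k$ and the logarithmic factor in (2). The other $k-1$ colours contribute the weight $e^{-a-b}$, which produces the two gamma factors. The argument is the same for every $\rho\in(-1,1)$ and is uniform on compact subsets.
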